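# Tight Margin-based Bounds for Ranking and the Role of the Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well ranking functions with large margins generalize. In the bound of Rudin and Schapire (2009), a sample of size $m$ counts for $mE^2$, where $E$ is the probability that a pair of instances is crucial. We give a stronger bound, which is an explicit function of the degree distribution of the graph of crucial pairs. It applies to every distribution and truth function and at every level of training error, and it needs the sloppy covering number only at constant sloppiness. In the worst case it replaces $mE^2$ by $mE$; on sparse problems the gain is polynomially larger. We then show that the bound is tight for each problem individually. For every nonatomic separable ranking problem, we determine up to universal constants the largest expected generalization gap over hypothesis spaces with a given covering number. For problems with two relevance grades, we do the same for convex combinations of weak rankers, including all logarithmic factors.

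**Keywords:** ranking, RankBoost, generalization bounds, margins, covering numbers, U-statistics

## 1. Introduction

Suppose that Nadia runs the search page of a bookstore and wants to learn a better way to order its results. She samples $m$ instances from her logs, each consisting of a query and a book. Whenever two instances share a query, she records whether one book answers it better than the other. If so, the two instances form a "crucial pair." She then runs RankBoost (Freund et al., 2003) and obtains a scoring function that separates most crucial pairs by a large margin. She would like to know how often it will misrank a new crucial pair.

It is not clear how much data she has. Most pairs of instances are incomparable, so the proportion $E$ of crucial pairs is tiny. The crucial pairs are also dependent, and unevenly so. An instance with a popular query belongs to many of them, while an instance with a rare query may belong to none.

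The main theorem of Rudin and Schapire (2009) covers this setting, but it is informative only when $m$ is much larger than $1/E^2$. Our aim is to find the correct dependence on the problem. There are two main results.

- *A degree-based bound:* Section 3 bounds the generalization gap by the solution of a one-dimensional equation involving the quantiles of the degrees. Up to universal constants, this improves the Rudin–Schapire bound in its dependence on $E$, on the training error, and on the sloppiness of the cover.

- *Tightness for each problem:* Section 4 gives matching lower bounds. The distribution and the truth function are given in advance, and only the hypothesis space is constructed.

Before stating these results, we review earlier work.

Margin bounds for classification go back to Schapire et al. (1998) and were sharpened by Gao and Zhou (2013) and Høgsgaard and Larsen (2025). For finite sets of weak classifiers, Larsen and Schalburg (2025) proved a bound matching the lower bound of Grønlund et al. (2020). Høgsgaard (2026) settled the case of zero margin error for VC classes. These results concern independent examples of equal weight. When all degrees are equal, our formula reduces to the Larsen–Schalburg rate with a suitable sample size.

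For ranking, Clémençon et al. (2008) use U-processes to analyze the misranking probability without conditioning on the pair being crucial. Their distribution-free bounds, divided by $E$, again involve $mE^2$. In the bipartite case the sample size $mE$ already appears in Agarwal et al. (2005). Another line of work conditions on a comparison graph and summarizes it by one number, such as its maximum degree or a fractional chromatic number (Ralaivola et al., 2010; London et al., 2013; Ke, 2026; see the survey of Zhang and Amini, 2022). In our setting the graph is itself a function of the instances. We will also see that no single "effective sample size" gives the right answer at all levels of training error. We know of no earlier margin bound for ranking that is tight problem by problem.

Sections 3 and 4 state the results, and Sections 5 and 6 contain the proofs.

## 2. Notation

We work in the setting of Rudin and Schapire (2009), and like them we assume measurability wherever it is needed. The training set $S$ consists of $m\ge3$ independent instances $x_1,\dots,x_m$ from a distribution $\mathcal D$ on $\mathcal X$. The *truth function* $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfies $\pi(x,x')+\pi(x',x)\le1$. A pair $z=(x,x')$ is *crucial* if $\pi(x,x')=1$. Put

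$$E:=\mathbb E_{x,x'\sim\mathcal D}\,\pi(x,x')>0,\qquad \hat E:=\frac1{m(m-1)}\sum_{i,j}\pi(x_i,x_j).$$

Let $P$ be the law of a random pair conditioned on being crucial.

The *margin* of $f:\mathcal X\to\mathbb R$ on $(x,x')$ is $f(x)-f(x')$. The misranking probability is $R(f):=P\{f(x)\le f(x')\}$. For a fixed $\theta>0$, let $\hat R_\theta(f)$ be the fraction of crucial training pairs with margin at most $\theta$, taken to be $0$ if there are no crucial training pairs. The *gap* of a hypothesis space $\mathcal F$ at level $\tau\in[0,1]$ is

$$\Delta(\mathcal F,\tau):=\sup\{(R(f)-\hat R_\theta(f))_+ : f\in\mathcal F,\ \hat R_\theta(f)\le\tau\},\qquad\sup\emptyset:=0 .$$

**Definition 1** *(Rudin and Schapire, 2009) A set $\mathcal G$ is a $\theta$-sloppy $\eta$-cover of $\mathcal F$ if, given any $f\in\mathcal F$ and any distribution of $x$, some $g\in\mathcal G$ has $\mathbb P\{|f(x)-g(x)|\ge\theta\}\le\eta$. The least size of such a cover is $\mathcal N(\mathcal F,\theta,\eta)$.*

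We call $\eta$ the *sloppiness*. For every $\eta$, this covering number is at most the $L_\infty$ covering number $\mathcal N_\infty(\mathcal F,\theta)$. In our notation, Theorem 2 of Rudin and Schapire states that

$$\mathbb P\{\Delta(\mathcal F,1)>\varepsilon\}\le2\,\mathcal N(\mathcal F,\theta/4,\varepsilon/8)\exp(-mE^2\varepsilon^2/8).\tag{1}$$

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. For a measure $\nu$ we write $\nu\phi$ or $\nu(\phi)$ for $\int\phi\,d\nu$.

## 3. A Degree-Based Margin Bound for Ranking

The *degree* of an instance is $d(x):=\mathbb E_{x'\sim\mathcal D}[\pi(x,x')+\pi(x',x)]\le 1$. A randomly chosen endpoint of a random crucial pair has law $\mu(dx):=d(x)\mathcal D(dx)/(2E)$. Define the *leverage* of $x$ by

$$v(x):=\frac{1+m\,d(x)}{m^2E}\le\frac2{mE}.$$

Roughly, $v(x)$ is the fraction of crucial training pairs that contain $x$, given that at least one does.

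**Definition 2** *Let $x\sim\mu$, and let $\xi$ be independent of $x$ with $\mathbb P\{\xi\ge t\}=e^{1-t}$ for $t\ge1$. Put $Y_0:=v(x)$ and $Y_1:=v(x)\xi$. Let $Y_i^*(u):=\inf\{t\ge0:\mathbb P\{Y_i>t\}\le u\}$ be the decreasing quantile function, which vanishes for $u\ge1$. Define*

$$V_i(\tau,\varepsilon):=\int_\varepsilon^{\tau+2\varepsilon}Y_i^*(u)\,du .$$

*For $k\ge1$, let $\Gamma_i(\tau,k)$ be the solution $\varepsilon\in(0,1)$ of $kV_i(\tau,\varepsilon)=\varepsilon^2$.*

The ratio $V_i/(\tau+\varepsilon)$ is the average of a nonincreasing function over $[\varepsilon,\tau+2\varepsilon]$, so it is nonincreasing in $\tau$ and in $\varepsilon$. Hence $V_i/\varepsilon^2$ decreases continuously from $\infty$ to $0$ on $(0,1]$, and $\Gamma_i$ is well defined. For the same reason, for $u\ge1$,

$$V_i(\tau,u\varepsilon)\le uV_i(\tau,\varepsilon),\qquad\Gamma_i(\tau,uk)\le u\Gamma_i(\tau,k),\qquad\Gamma_i(u\tau,k)\le u\Gamma_i(\tau,k).\tag{2}$$

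Our main theorem follows. Its proof is in Section 5.

**Theorem 3** *(Degree-based margin bound for ranking) Let $\mathcal D$ and $\pi$ be arbitrary, and let $\tau\in[0,1]$ and $0<\varepsilon<1$. Suppose that at least one of the following holds:*

*(a) $V_0(\tau,\varepsilon)\,\ln\big(e\,\mathcal N(\mathcal F,\theta/4,\varepsilon)\big)\le\varepsilon^2$;*

*(b) $V_1(\tau,\varepsilon)\,\ln\big(e\,\mathcal N(\mathcal F,\theta/4,1/8)\big)\le\varepsilon^2$.*

*Then with probability at least $1-32\exp(-\varepsilon^2/V_0(\tau,\varepsilon))$, every $f\in\mathcal F$ with $\hat R_\theta(f)\le\tau$ satisfies*

$$R(f)\le\hat R_\theta(f)+C\varepsilon+2\tau(\hat E/E-1)_+ .$$

*Moreover, $\mathbb E\,\Delta(\mathcal F,\tau)\le C\varepsilon$.*

The term with $\hat E$ accounts for the random denominator of $\hat R_\theta$, and it does not involve $\mathcal F$. Condition (a) ties the sloppiness to the accuracy, as (1) does. Condition (b) uses constant sloppiness, and the only price is the factor $\xi$.

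If we use nothing about the degrees except $v\le2/(mE)$, we obtain a statement that can be compared directly with (1).

**Corollary 4** *(Worst-case form) For every $\varepsilon>0$,*

$$\mathbb P\{\Delta(\mathcal F,1)>\varepsilon\}\le C\,\mathcal N(\mathcal F,\theta/4,1/8)\exp(-c\,mE\,\varepsilon^2).$$

Next let $\mathcal H$ be a finite set of at least two $\{0,1\}$-valued weak rankers. The proof of Lemma 3 of Rudin and Schapire (2009) shows that $\ln\mathcal N(\operatorname{conv}\mathcal H,\theta,\eta)\le\lceil\ln(2/\eta)/(2\theta^2)\rceil\ln|\mathcal H|$. Condition (b) then gives the following.

**Corollary 5** *(Convex combinations of weak rankers) Let $\theta\le1$ and $k:=\theta^{-2}\ln(e|\mathcal H|)$. Then $\mathbb E\,\Delta(\operatorname{conv}\mathcal H,\tau)\le C\,\Gamma_1(\tau,k)$. If also $mE\ge k$, then with probability at least $1-\delta$, every $f\in\operatorname{conv}\mathcal H$ satisfies, with $\hat R=\hat R_\theta(f)$,*

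$$R(f)\le\hat R+C\sqrt{\hat R\,\frac{k\ln(e/\hat R)+\ln(1/\delta)}{mE}}+C\,\frac{k\ln(emE/k)+\ln(1/\delta)}{mE}.$$

The last display has the form of the classification bound of Larsen and Schalburg (2025), with sample size $mE$.

Theorem 3 can be far stronger than these worst-case forms. Suppose Nadia's logs contain one query of probability $m^{-2/3}$ and $m$ equally likely rare queries. For each query, half of the instances are relevant and should be ranked above the other half. Then $E\asymp1/m$, so both (1) and Corollary 4 are vacuous. The leverage is of order $m^{-2/3}$ on a set of $\mu$-measure about $m^{-1/3}$, and of order $1/m$ elsewhere. For fixed $k$ and large $m$,

$$\Gamma_0(1,k)\asymp\sqrt{k/m},\qquad\Gamma_0(0,k)\asymp k/m^{2/3}.$$

The same sample thus acts like $m$ independent examples at $\tau=1$ and like $m^{2/3}$ examples at $\tau=0$. The next section shows that both rates are correct.

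## 4. Matching Lower Bounds

Call a ranking problem *$\theta$-separable* if some $f_0:\mathcal X\to[0,1]$ has margin greater than $\theta$ on every crucial pair. Say that it has *two grades* if $f_0$ can be taken $\{0,1\}$-valued. All bipartite problems have two grades, as does the example above.

**Theorem 6** *(Tightness for each problem) Let $\mathcal D$ be nonatomic, let the problem be $\theta$-separable, and let $\tau\in[0,1]$.*

*(a) If $k\ge C$, there is an $\mathcal F$ with $\ln(e|\mathcal F|)\le k$ and $\mathbb E\,\Delta(\mathcal F,\tau)\ge c\,\Gamma_0(\tau,k)$.*

*(b) If $k\ge C\ln\ln m$, there is an $\mathcal F$ with $\ln(e\,\mathcal N(\mathcal F,\theta/4,1/8))\le k$ and $\mathbb E\,\Delta(\mathcal F,\tau)\ge c\,\Gamma_1(\tau,k)$.*

*(c) If the problem has two grades, $\theta\le1/10$ and $N\ge(\theta^{-1}\ln m)^C$, there is a set $\mathcal H$ of at most $N$ binary weak rankers with $\mathbb E\,\Delta(\operatorname{conv}\mathcal H,\tau)\ge c\,\Gamma_1(\tau,\theta^{-2}\ln N)$.*

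The proof is in Section 6. Together with Theorem 3 and (2), it gives a characterization.

**Corollary 7** *Under the corresponding assumptions of Theorem 6, the supremum of $\mathbb E\,\Delta(\mathcal F,\tau)$ is within universal constant factors of:*

- *$\Gamma_0(\tau,k)$, over all $\mathcal F$ with $\ln(e\,\mathcal N_\infty(\mathcal F,\theta/4))\le k$;*
- *$\Gamma_1(\tau,k)$, over all $\mathcal F$ with $\ln(e\,\mathcal N(\mathcal F,\theta/4,1/8))\le k$;*
- *$\Gamma_1(\tau,\theta^{-2}\ln N)$, over all convex hulls of at most $N$ binary weak rankers.*

In particular, the factor $\xi$ cannot be removed from condition (b). Also, in a bipartite problem half of the mass of $\mu$ has leverage at least $1/(2mE)$. So the dependence on $mE$ in Corollaries 4 and 5 cannot be improved using $m$ and $E$ alone.

## 5. Proofs from Section 3

### 5.1 Poisson Samples

A *configuration* is a finite multiset of instances. Let $\Pi$ be a Poisson process with intensity $m\mathcal D$, and put $M:=m^2E$. For a configuration $\Xi$, let $P_\Xi$ be the measure giving mass $1/M$ to each crucial pair of $\Xi$, so that $\mathbb EP_\Pi=P$. A function of configurations is *decreasing* if adding points never increases it. We use two standard facts.

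**Theorem 8** *(See Last and Penrose, 2017, Chapters 4 and 20)*

*Harris's inequality: if $F$ and $G$ are bounded and decreasing, then $\mathbb E[F(\Pi)G(\Pi)]\ge\mathbb EF(\Pi)\,\mathbb EG(\Pi)$.*

*Mecke's formula: if $F\ge0$ and $\Pi'$ is an independent copy of $\Pi$, then $\mathbb E\sum_{I\subseteq\Pi}F(I,\Pi\setminus I)=\mathbb E\sum_{I\subseteq\Pi}F(I,\Pi')$.*

The next lemma provides one random measure that controls the fluctuations of all pair statistics. Part (iii) is a version of Janson's inequality (Janson, 1990; see Bachmann and Peccati, 2016, for Poisson U-statistics).

**Lemma 9** *There are finite measures $\Lambda^I$ on crucial pairs, each depending only on the configuration $I$, such that $\Lambda_\Xi:=\sum_{I\subseteq\Xi}\Lambda^I$ and $\Lambda:=\mathbb E\Lambda_\Pi$ have these properties.*

*(i) $\Lambda\le4\max\{v(x),v(x')\}\,P$. For every $\Xi$ we have $\Lambda\le8\Lambda_\Xi$, and $P$ and $P_\Xi$ are absolutely continuous with respect to $\Lambda_\Xi$.*

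*(ii) For bounded $\phi$ and $\sigma,t>0$,*
$$\mathbb P\{(P-P_\Pi)\phi>\sigma\sqrt{2t}\ \text{ and }\ \Lambda_\Pi(\phi^2)\le\sigma^2\}\le e^{-t}.$$

*(iii) For a set $A$ of pairs and $\lambda,t>0$,*
$$\mathbb P\{(P-P_\Pi)(A)>\lambda\Lambda(A)/2+t/\lambda\}\le e^{-t}.$$

**Proof** For a configuration $\Omega$, let $\deg x$ count its crucial pairs containing the point $x$. Let $\bar\Lambda_\Omega$ give mass $(\deg x+\deg x')/(4M^2)$ to each crucial pair $(x,x')$ of $\Omega$. Define $\Lambda_\Xi:=\mathbb E\bar\Lambda_{\Xi\cup\Pi'}$. Expanding the degrees writes $\bar\Lambda_{\Xi\cup\Pi'}$ as a sum of terms, each involving two or three points. Let $\Lambda^I$ be the expected sum of the terms whose points in $\Xi$ are exactly $I$.

With respect to $P$, the measure $\Lambda$ has density $(2+2md(x)+2md(x'))/M$, and $\Lambda^\emptyset$ has density $(2+md(x)+md(x'))/(4M)$. Also $\Lambda_\Xi\ge P_\Xi/(2M)$. This proves (i).

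Condition on $\Omega=\Pi\cup\Pi'$, and set $s_x=1$ for $x\in\Pi'$ and $s_x=-1$ for $x\in\Pi$. These signs are independent and uniform. A crucial pair $z=(x,x')$ of $\Omega$ contributes $(s_x+s_{x'})\phi(z)/(2M)$ to $(P_{\Pi'}-P_\Pi)\phi$. The difference is therefore linear in the signs:

$$(P_{\Pi'}-P_\Pi)\phi=\sum_{x\in\Omega}s_xb_x,\qquad b_x:=\frac1{2M}\sum_{z\ni x}\phi(z).$$

By Cauchy–Schwarz, $\sum_xb_x^2\le\bar\Lambda_\Omega(\phi^2)$. Using $\cosh b\le e^{b^2/2}$, and then Jensen's inequality over $\Pi'$, we get

$$\mathbb E\exp\big(\lambda(P-P_\Pi)\phi-\tfrac{\lambda^2}2\Lambda_\Pi(\phi^2)\big)\le1 .$$

Markov's inequality with $\lambda=\sqrt{2t}/\sigma$ gives (ii).

For $\phi=\mathbf 1_A$, both $e^{\lambda(P-P_\Pi)(A)}$ and $e^{-\lambda^2\Lambda_\Pi(A)/2}$ are bounded and decreasing. Harris's and Jensen's inequalities give $\mathbb Ee^{\lambda(P-P_\Pi)(A)}\le e^{\lambda^2\Lambda(A)/2}$, and (iii) follows. ■

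### 5.2 The Inequality to Be Proved

Fix $\tau$ and $\varepsilon$, and write

$$V:=V_0(\tau,\varepsilon),\qquad L:=\frac{\varepsilon^2}V,\qquad\beta:=\frac\varepsilon{\tau+\varepsilon},\qquad y(x,x'):=\frac\varepsilon V\max\{v(x),v(x')\}.$$

Either hypothesis of Theorem 3 gives $L\ge1$. Lemma 9(i) reads $\Lambda\le(4V/\varepsilon)\,y\,P$.

The function $Y_i^*$ can exceed its average $V_i/(\tau+\varepsilon)$ only on $[0,\tau+2\varepsilon)$. Bounding the maximum over the two endpoints of a pair by a sum, we find

$$\int_{y>\beta}\min(1,y)\,dP\le2\int_0^{\tau+2\varepsilon}\min(1,\varepsilon Y_0^*/V)\,du\le4\varepsilon.\tag{3}$$

Let $\mathcal G$ be a smallest $\theta/4$-sloppy $\eta$-cover, where $\eta=\varepsilon$ in case (a) and $\eta=1/8$ in case (b). Put $k:=\ln(e|\mathcal G|)$. For $f\in\mathcal F$, the minimax theorem gives a distribution $Q_f$ on $\mathcal G$ such that

$$Q_f\{g:|f(x)-g(x)|\ge\theta/4\}\le\eta\quad\text{for every }x.$$

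(The game is finite, since the instances produce only finitely many error patterns on $\mathcal G$.)

Let $\chi_g(x,x')$ be the indicator of $g(x)-g(x')\le\theta/2$, and put $q_f:=\sum_gQ_f(g)\chi_g$. Let $B_f$ be the set of pairs on which $f$ has margin at most $\theta$. Then

$$q_f\ge1-2\eta\ \text{ on misranked pairs},\qquad q_f\le2\eta\ \text{ outside }B_f.\tag{4}$$

We will show that, except with probability $16e^{-L}$,

$$(1-\beta/2)R(f)\le P_\Pi(B_f)+C\varepsilon\quad\text{for all }f\in\mathcal F.\tag{5}$$

The failure of (5) is a decreasing event. By Harris's inequality, it is enough to find a decreasing event $\mathcal E$ with

$$\mathbb P(\mathcal E)\ge1/2,\qquad\mathbb P\{\mathcal E\text{ holds and (5) fails}\}\le8e^{-L}.\tag{6}$$

This spares us from estimating upper tails of pair counts, which are heavy in sparse graphs.

**Proof** *(of (6) under condition (a))* Take $\mathcal E=\{P_\Pi(1)\le2\}$. Apply Lemma 9(iii) to each set $\{\chi_g=1,\ y\le1\}$, with $\lambda=\varepsilon/(4V)$ and $t=2L$. Here $\lambda\Lambda/2\le yP/2$, $t/\lambda=8\varepsilon$ and $|\mathcal G|\le e^L$. By (3), except with probability $e^{-L}$,

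$$(1-\beta/2)P\chi_g\le P_\Pi\chi_g+12\varepsilon\quad\text{for all }g.$$

Average over $Q_f$. By (4), $Pq_f\ge R(f)-2\varepsilon$, and on $\mathcal E$ we have $P_\Pi q_f\le P_\Pi(B_f)+4\varepsilon$. This gives (5). ■

### 5.3 Constant Sloppiness

Now assume condition (b). We split the pairs into levels according to leverage. Paying for the complexity $k$ separately on each level would lose an unbounded factor, so the main task is to make the levels share it.

Put $r:=V_1(\tau,\varepsilon)/V\ge1$, so that condition (b) says $kr\le L$. Define

$$Z_0:=\{\beta<y\le1\},\qquad Z_\ell:=\{\beta<2^\ell y\le2\beta\}\quad(\ell\ge1),$$

$$r_\ell:=2^\ell r,\qquad\sigma_\ell^2:=e^{-2r_\ell}\Lambda(Z_\ell).$$

The levels $Z_\ell$ partition $\{y\le1\}$. Only finitely many are nonempty, because $v\ge1/M$. We ignore levels of $P$-measure zero.

Let $\ell\ge1$. If $(x,x')\in Z_\ell$ and $\xi\ge r_\ell$, then $\max\{v(x),v(x')\}\,\xi>V_1/(\tau+\varepsilon)$. The latter event has probability at most $2(\tau+2\varepsilon)\le4\varepsilon/\beta$, so $e^{-r_\ell}\beta P(Z_\ell)\le4\varepsilon$. Using this for $\ell\ge1$ and (3) for $\ell=0$, we obtain

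$$\sigma_\ell^2\le32\,V\,2^{-\ell}e^{-r_\ell}.\tag{7}$$

Say that a function $q_0$ on pairs *approximates $f$ on level $\ell$ for $\Xi$* if

$$\Lambda_\Xi(Z_\ell)\le e^{4r_\ell}\sigma_\ell^2\qquad\text{and}\qquad\Lambda_\Xi\big(Z_\ell\cap\{|q_f-q_0|>1/16\}\big)\le\sigma_\ell^2.\tag{8}$$

The next lemma refines such an approximation. It applies the random sampling of Schapire et al. (1998) at a sequence of scales.

**Lemma 10** *Fix $\ell$, $q_0$ and $t>0$, and put $A_0:=Z_\ell\cap\{q_0\ge1/2\}$. With probability at least $1-e^{-t}$, for every $f$ that $q_0$ approximates on level $\ell$ for $\Pi$, there is a set $A$ such that*

$$Z_\ell\cap\{q_f\ge3/4\}\subseteq A\subseteq Z_\ell\cap\{q_f>1/4\},\qquad\Lambda_\Pi(A\triangle A_0)\le2\sigma_\ell^2,$$

$$(P-P_\Pi)(\mathbf 1_A-\mathbf 1_{A_0})\le C\sigma_\ell\sqrt{kr_\ell+t}.$$

**Proof** Let $\gamma_j:=2^{-j-4}$ and $n_j:=\lceil C4^j(r_\ell+j)\rceil$. For $j\ge1$, average $\chi_g$ over $n_j$ independent draws from $Q_f$. By Hoeffding's inequality, at any given pair this average is farther than $\gamma_j$ from $q_f$ with probability at most $16^{-j}e^{-4r_\ell}$. So some such average $q_j$ satisfies

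$$\Lambda_\Pi(F_j)\le16^{-j}\sigma_\ell^2,\qquad F_j:=Z_\ell\cap\{|q_j-q_f|>\gamma_j\}.$$

By (8), this also holds for $j=0$.

Put $b_j:=3(\gamma_0-\gamma_j)$. Obtain $A_j$ from $A_{j-1}$ by adding the pairs of $Z_\ell$ with $q_j>\frac12+b_j$ and removing those with $q_j<\frac12-b_j$. If a pair changes status at step $j$, then $|q_j-q_{j-1}|>b_j-b_{j-1}=\gamma_j+\gamma_{j-1}$ at that pair. Hence

$$\Lambda_\Pi(A_j\triangle A_{j-1})\le\Lambda_\Pi(F_j\cup F_{j-1})\le17\cdot16^{-j}\sigma_\ell^2 .$$

By the Borel–Cantelli lemma, $A_j$ converges $\Lambda_\Pi$-almost everywhere to a set $A$, and $\Lambda_\Pi(A\triangle A_0)\le2\sigma_\ell^2$. Since $b_j+\gamma_j<1/4$, the required inclusions hold after $A$ is changed on a $\Lambda_\Pi$-null set.

The increment $\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}$ belongs to a deterministic family of at most $\exp(k(n_1+\dots+n_j))$ functions. Apply Lemma 9(ii) to every member, with $t_j:=k(n_1+\dots+n_j)+t+j$. Except with probability $\sum_{j\ge1}e^{-t-j}\le e^{-t}$, every increment constructed above satisfies

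$$(P-P_\Pi)(\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}})\le4^{-j}\sigma_\ell\sqrt{34\,t_j}.$$

These bounds sum to at most $C\sigma_\ell\sqrt{kr_\ell+t}$. The absolute continuity in Lemma 9(i) lets us pass to the limit. ■

**Lemma 11** *For each $\ell$, $q_0$ and $t>0$ there is a set $\mathcal U(\ell,q_0,t)$ of configurations, containing $\Pi$ with probability at most $2e^{-t}$, with the following property. If $\Xi\notin\mathcal U(\ell,q_0,t)$ and $q_0$ approximates $f$ on level $\ell$ for $\Xi$, then*

$$(1-\beta/2)\,P(Z_\ell\cap\{q_f\ge3/4\})\le P_\Xi(Z_\ell\cap B_f)+C2^{-\ell}\varepsilon\,(1+t/L).$$

**Proof** Let $\lambda:=2^\ell\varepsilon/(8V)$. Take $\mathcal U$ to be the union of the exceptional sets of Lemma 10 and of Lemma 9(iii) applied to $A_0$. Outside $\mathcal U$, since $\Lambda(A_0)\le\Lambda(A)+16\sigma_\ell^2$,

$$P(A)-P_\Xi(A)\le\tfrac\lambda2\Lambda(A)+8\lambda\sigma_\ell^2+t/\lambda+C\sigma_\ell\sqrt{kr_\ell+t}.$$

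We have $\frac\lambda2\Lambda\le2^{\ell-2}yP$. So the first term on the right is at most $\beta P(A)/2$ when $\ell\ge1$, and at most $\varepsilon$ when $\ell=0$, by (3). From (7) and $kr_\ell\le2^\ell L$,

$$\lambda\sigma_\ell^2\le4\varepsilon e^{-r_\ell},\qquad\sigma_\ell\sqrt{kr_\ell}\le6\varepsilon e^{-r_\ell/2},\qquad t/\lambda=8\cdot2^{-\ell}\varepsilon t/L .$$

Finally, $\sigma_\ell\sqrt t\le\lambda\sigma_\ell^2+t/\lambda$ and $e^{-r_\ell/2}\le C2^{-\ell}$, and $A\subseteq B_f$ by (4). ■

It remains to produce the approximations. We use multiplicative updates as a compression scheme, an idea that goes back to Littlestone (1988) and Floyd and Warmuth (1995). A single run serves all the levels.

**Proof** *(of (6) under condition (b))* Let $\mathcal E$ be the event that $\Lambda_\Pi(Z_\ell)\le2^{\ell+2}\Lambda(Z_\ell)$ for all $\ell$. It is decreasing, and it has probability at least $1/2$ by Markov's inequality. Since $2^{\ell+2}\le e^{2r_\ell}$, on $\mathcal E$ the first half of (8) holds for every $\Xi\subseteq\Pi$.

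*The procedure.* Given $\Pi$, choose an $f$ violating (5) if there is one, and any $f$ otherwise. Start with $\Xi=\Pi$ and with $Q$ uniform on $\mathcal G$, and write $q=\sum_gQ(g)\chi_g$. Visit the levels in increasing order. On level $\ell$, repeat the following update as long as $D:=Z_\ell\cap\{|q_f-q|>1/16\}$ has $\Lambda_\Xi(D)>\sigma_\ell^2$.

1. Draw $I\subseteq\Xi$ and $z\in D$ with joint law $\Lambda^I(dz)/\Lambda_\Xi(D)$.
2. Delete $I$ from $\Xi$.
3. With $s:=\operatorname{sign}(q_f(z)-q(z))$, multiply each $Q(g)$ by $e^{s\chi_g(z)/4}$ and renormalize.

By Hoeffding's lemma, an update decreases $\mathrm{KL}(Q_f\|Q)$ by

$$\frac{s\,q_f(z)}4-\ln\sum_gQ(g)e^{s\chi_g(z)/4}\ \ge\ \frac{|q_f(z)-q(z)|}4-\frac1{128}\ \ge\ \frac1{128}.$$

The divergence starts at no more than $k$, so there are at most $128k$ updates on all levels together. On $\mathcal E$, when the procedure leaves level $\ell$, the current $q$ approximates $f$ on that level for the current $\Xi$.

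*The law of the procedure.* The *pattern* of the first $T$ updates is the sequence $\omega=((\ell_1,s_1),\dots,(\ell_T,s_T))$ of their levels and signs. Let $\mathbf 1_\omega$ indicate that the procedure begins with this pattern. Let $z_1,\dots,z_T$ be the pairs drawn, and let $\Xi_T$ be the configuration that remains. We claim that for every $F\ge0$,

$$\mathbb E[\mathbf 1_\omega F(z_1,\dots,z_T,\Xi_T)]\le\prod_{i=1}^T\sigma_{\ell_i}^{-2}\int_{Z_{\ell_1}\times\dots\times Z_{\ell_T}}\mathbb EF(z_1,\dots,z_T,\Pi)\,d\Lambda^{\otimes T}.\tag{9}$$

This is clear for $T=0$. For $T\ge1$, condition on everything before the last update. Whatever $f$ is, that update has law at most $\sigma_{\ell_T}^{-2}\mathbf 1_{Z_{\ell_T}}(z)\Lambda^I(dz)$. So the left side of (9) is at most the corresponding expression for the first $T-1$ updates and the function

$$F'(z_1,\dots,z_{T-1},\Xi):=\sigma_{\ell_T}^{-2}\sum_{I\subseteq\Xi}\int_{Z_{\ell_T}}F(z_1,\dots,z_{T-1},z,\Xi\setminus I)\,\Lambda^I(dz).$$

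Apply the induction hypothesis to $F'$. Mecke's formula and the identity $\mathbb E\sum_{I\subseteq\Pi}\Lambda^I=\Lambda$ then give (9).

*The union bound.* Suppose the procedure leaves level $\ell$ after $T$ updates with pattern $\omega$. Put $t_\ell:=L+\ell+4\sum_{i\le T}r_{\ell_i}$. The current $q$ is determined by $\omega$ and $z_1,\dots,z_T$. By (9), the probability of leaving level $\ell$ with this pattern and with $\Xi_T\in\mathcal U(\ell,q,t_\ell)$ is at most

$$2e^{-t_\ell}\prod_ie^{2r_{\ell_i}}=2e^{-L-\ell}\prod_ie^{-2r_{\ell_i}}.$$

Since $2\sum_{j\ge0}e^{-2r_j}\le1/2$, the last product sums to at most $2$ over all patterns of all lengths. Summing over $\ell$ gives a total of at most $8e^{-L}$.

Outside this event and on $\mathcal E$, Lemma 11 applies on every level. Furthermore,

$$\sum_\ell2^{-\ell}t_\ell\le2L+2+4\sum_ir_{\ell_i}\sum_{\ell\ge\ell_i}2^{-\ell}\le2L+2+8r\cdot128k\le CL .$$

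Add the conclusions of Lemma 11 over the levels. We have $P_\Xi\le P_\Pi$, and $P\{y>1\}\le4\varepsilon$ by (3). With (4), this shows that the chosen $f$ satisfies (5), so no $f$ violates it. ■

### 5.4 Returning to a Sample of Fixed Size

**Lemma 12** *If $V_0(\tau,\varepsilon)\le\varepsilon^2$, then $\tau\,\mathbb E|\hat E/E-1|\le13\sqrt\tau\,\varepsilon$.*

**Proof** Write $\hat E/E=X_1+X_2$, where $X_1$ is the contribution of the pairs with $y>1$. By (3), $\mathbb E|X_1-\mathbb EX_1|\le8\varepsilon$.

Pairs with disjoint indices are independent. A crucial training pair $(x,x')$ meets on average at most $1+md(x)+md(x')$ crucial training pairs, counting itself. Therefore

$$\operatorname{Var}X_2\le4\int_{y\le1}\max\{v(x),v(x')\}\,dP\le\frac{4V}\varepsilon(\beta+4\varepsilon).$$

Thus $\tau^2\operatorname{Var}X_2\le20\tau V\le20\tau\varepsilon^2$, and the lemma follows. ■

**Proof** *(of Theorem 3)* Realize $S$ and $\Pi$ as initial segments of one iid sequence. The length of $\Pi$ is an independent Poisson variable with mean $m$, and it is at most $m$ with probability at least $1/2$. Since the failure of (5) is decreasing, (5) holds with $S$ in place of $\Pi$ except with probability $32e^{-L}$.

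Now $P_S(B_f)\le(\hat E/E)\hat R_\theta(f)$ and $\beta\tau\le\varepsilon$. So if $\hat R_\theta(f)\le\tau$, then

$$(1-\beta/2)\big(R(f)-\hat R_\theta(f)\big)\le\tau(\hat E/E-1)_++C\varepsilon .$$

Since $\beta\le1$, this proves the first assertion.

By (2), the hypothesis remains true with $u\varepsilon$ in place of $\varepsilon$ whenever $1\le u<1/\varepsilon$, and the failure probability is then at most $32e^{-u}$. For larger $u$ the inequality is trivial. Integrating over $u$ and using Lemma 12 gives $\mathbb E\Delta\le C\varepsilon$. ■

**Proof** *(of Corollaries 4 and 5)* The variable $2\lfloor m/2\rfloor\hat E$ is an average of binomial variables with parameters $\lfloor m/2\rfloor$ and $2E$, so it obeys their Chernoff bound (Hoeffding, 1963, Section 5). Hence

$$\mathbb P\{\tau(\hat E/E-1)>\varepsilon\}\le\exp\big(-c\,mE\varepsilon^2/(\tau+\varepsilon)\big).\tag{10}$$

For Corollary 4 take $\tau=1$, and note that $V_0\le V_1\le4/(mE)$. If condition (b) fails, then $e\,\mathcal N\exp(-mE\varepsilon^2/4)>1$ and there is nothing to prove. Otherwise, combine Theorem 3 with (10) and rescale $\varepsilon$.

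The first claim of Corollary 5 follows from Theorem 3 and (2). For the second, consider each $\tau=2^{-j}$ in $[k/(mE),1]$. The mean of $\xi$ over its top $\tau$-quantile is at most $2\ln(e/\tau)$, so

$$V_0\le\frac{2(\tau+\varepsilon)}{mE},\qquad V_1\le\frac{4(\tau+\varepsilon)\ln(e/\tau)}{mE}.$$

Take $\varepsilon=C(\sqrt{\tau\kappa}+\kappa)$, where $\kappa:=(k\ln(e/\tau)+\ln(1/\delta))/(mE)$; we may assume $\varepsilon<1$. Then condition (b) holds, and by (10), $\Delta\le C\varepsilon$ except with probability $\delta\tau/2$. Take a union bound over $\tau$, and for each $f$ use the smallest of these values with $\tau\ge\hat R_\theta(f)$. ■

## 6. Proofs from Section 4

As in the classification lower bounds of Grønlund et al. (2020), we place the errors of a hypothesis on regions that the sample underrepresents. Here the distribution is not ours to choose, so the regions come from a random coloring adapted to the leverage. We need the following lemma, which is proved in the Appendix.

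**Lemma 13** *Let $n\ge4$ be even. Finitely many items are colored independently: item $i$ receives each of $n$ colors with probability $p_i\le1/n$, and is otherwise uncolored. Let $a_i\in[0,1]$ satisfy $\sum_ip_ia_i^2\le\frac18\ln n$.*

*(i) After seeing the coloring, one can select a color at random so that each item $i$ has the selected color with probability at most $p_i(1-a_i/16)$.*

*(ii) If every $a_i=1$, then with probability at least $1/2$ some color is unused.*

One construction serves all three parts of Theorem 6.

**Lemma 14** *Let $\mathcal D$ be nonatomic, $i\in\{0,1\}$, $k\ge1$ and $\tau\in[0,1]$. Possibly after reversing all crucial pairs, there are disjoint subsets of $\mathcal X$, called classes and arranged in $K$ blocks, with the following properties.*

- *If $i=0$, then $K\le Ck$ and each block has four classes.*
- *If $i=1$, then $K\le C(k+\ln\ln m)$ and each block has at most $16m^2$ classes.*
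- *Let $\mathcal A$ consist of all unions of at most one class from each block. Suppose that for each $A\in\mathcal A$, some $f_A\in\mathcal F$ has margin at most $0$ on the crucial pairs $(x,x')$ with $x\in A$, and margin greater than $\theta$ on all other crucial pairs. Then $\mathbb E\,\Delta(\mathcal F,\tau)\ge c\,\Gamma_i(\tau,k)$.*

**Proof** The gap is nondecreasing in $\tau$, so by (2) we may assume that $\tau\le\tau_0$, a small universal constant. Write $Y=Y_i$ and $\varepsilon=\Gamma_i(\tau,k)$. Since $Y\ge m^{-2}$, we have $\varepsilon\ge m^{-2}$. We distinguish Case I, where $\varepsilon>\tau$, from Case II, where $\varepsilon\le\tau$.

*Choosing the densities.* Let $\mathcal T$ be an event on which $Y$ takes its largest values, with probability $\varepsilon$ in Case I and $\tau+2\varepsilon$ in Case II. For $i=0$, choose it to depend only on $x$. Put $\alpha:=\min(1,2kY/\varepsilon)$.

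In Case I, $\varepsilon^2=kV_i\le2k\varepsilon Y^*(\varepsilon)$, so $\alpha=1$ on $\mathcal T$. In Case II, $\mathbb E[\alpha\mathbf 1_{\mathcal T}]\le\varepsilon+2kV_i/\varepsilon=3\varepsilon$. This expectation is also at least $\varepsilon$. Indeed, if $2kY^*(\varepsilon)\ge\varepsilon$ then the top $\varepsilon$-quantile contributes $\varepsilon$, and otherwise the rest of $\mathcal T$ contributes $2\varepsilon$.

Define $p(x):=\mathbb P(\mathcal T\mid x)$ and $a(x):=\mathbb E[\alpha\mid\mathcal T,x]$. The mean of $\xi$ on an event of probability $p$ is at most $2\ln(e/p)$. So in both cases

$$\varepsilon\le\int pa\,d\mu\le3\varepsilon,\qquad a\le\frac{4k}\varepsilon\,v\ln\frac ep.\tag{11}$$

Put $\bar p:=p/8$ where $p\ge\varepsilon/2$, and $\bar p:=0$ elsewhere. Then $\int\bar pa\,d\mu\ge\varepsilon/16$. The measure $\mu$ is the average of the two marginals of $P$. After reversing the pairs if necessary, the first marginal $\mu_+$ therefore satisfies

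$$\int\bar pa\,d\mu_+\ge\frac\varepsilon{16},\qquad\text{and in Case II}\quad\int\bar p\,d\mu_+\le\frac{\tau+2\varepsilon}4\le\frac{3\tau}4.\tag{12}$$

*The blocks.* Where $\bar p(x)>0$, define $n(x)\in\{4,16,256,\dots\}$ by $n\le1/\bar p<n^2$; each allowed value is the square of the previous one. Then $n\le16m^2$, so $n$ takes at most $C\ln\ln m$ values. For $i=0$ it always equals $4$.

Put $\nu:=4\mu/v$. By (11) and $\ln(e/p)\le2\ln n$, we have $\int(\bar pa^2/\ln n)\,d\nu\le12k$. Since $\nu$ is nonatomic, we can cut $\{\bar p>0\}$ into blocks $B$ on which $n$ is constant and

$$\int_B\bar pa^2\,d\nu\le\tfrac1{16}\ln n .$$

The number of blocks is at most $192k$ plus the number of values of $n$.

Call a training instance *active* if it is the first element of a crucial training pair. Active instances have intensity at most $m\min(1,md)\,\mathcal D\le\nu$. Let $\Sigma_B$ be the sum of $\bar pa^2$ over the active instances in $B$, and put $w_B:=(1-8\Sigma_B/\ln n)_+$. Then $\mathbb E\Sigma_B\le\frac1{16}\ln n$ and $\mathbb Ew_B\ge1/2$.

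*The classes.* Partition $\mathcal X$ into finitely many cells of $\mathcal D$-measure at most $\zeta$, and give each cell an independent uniform variable $U\in[0,1]$. An instance $x$ receives color $j\le n(x)$ if the variable of its cell satisfies $(j-1)\bar p(x)\le U<j\bar p(x)$. A class is the set of instances of one color in one block.

We let $\zeta\to0$ with the blocks fixed. The $\mu_+$-measure of a class in $B$ has mean $\int_B\bar p\,d\mu_+$ and variance at most $\zeta/E$. With probability $1-o(1)$, the training instances lie in distinct cells and are therefore colored independently. In that case Lemma 13 applies to the active instances in $B$ whenever $w_B>0$. All variables below are bounded uniformly in $\zeta$, so these approximations cost $o(1)$ in expectation. It suffices to bound $\mathbb E\Delta$ on average over the coloring, and then fix a coloring that does as well as the average.

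*Case I.* Here $a=1$. By Lemma 13(ii), each block has a class without active instances with probability at least $1/4-o(1)$. Let $A$ contain one such class from every block that has one. Then $\hat R_\theta(f_A)=0$, and (12) gives $\mathbb ER(f_A)=\mathbb E\mu_+(A)\ge\varepsilon/64-o(1)$.

*Case II.* Let $\hat\mu:=\frac1{m(m-1)E}\sum_{j,l}\pi(x_j,x_l)\delta_{x_j}$. Then $R(f_A)=\mu_+(A)$ and $(\hat E/E)\hat R_\theta(f_A)=\hat\mu(A)$. Let $\Theta_B\ge0$ be the maximum of $\mu_+-\hat\mu$ over the empty set and the classes in $B$. Put $\phi_B:=\bar p(1-a/16)\mathbf 1_B$. Since $\Theta_B\ge w_B\Theta_B$, Lemma 13(i) gives

$$\mathbb E\Theta_B\ge\mathbb Ew_B\int_B\bar p\,d\mu_+-\mathbb E[w_B\,\hat\mu(\phi_B)]-o(1).$$

Let $w_B'\ge w_B$ be computed from $x_3,\dots,x_m$ alone. If two random instances are deleted, an active instance survives together with a fixed partner with probability at least $1-4/m$. Hence

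$$\mathbb Ew_B'-\mathbb Ew_B\le\frac8{\ln n}\cdot\frac4m\,\mathbb E\Sigma_B\le\frac2m .$$

By symmetry and independence,

$$\mathbb E[w_B\,\hat\mu(\phi_B)]=\frac{\mathbb E[w_B\,\pi(x_1,x_2)\phi_B(x_1)]}E\le\Big(\mathbb Ew_B+\frac2m\Big)\mu_+(\phi_B).$$

Summing over the blocks and using (12),

$$\mathbb E\max_{A\in\mathcal A}\big(\mu_+(A)-\hat\mu(A)\big)=\sum_B\mathbb E\Theta_B\ge\frac\varepsilon{512}-\frac{2\tau}m-o(1).$$

Since $\mu\{d\le E\}\le1/2$, we have $Y^*\ge1/m$ on $(0,1/2)$. Thus $\tau/m\le kV_i=\varepsilon^2\le\tau\varepsilon$.

By (12), with probability $1-o(1)$ every $A\in\mathcal A$ has $R(f_A)\le\tau$. On this event,

$$\Delta(\mathcal F,\tau)\ge\mu_+(A)-\hat\mu(A)-\tau|\hat E/E-1|\quad\text{for all }A\in\mathcal A.$$

Indeed, if $\hat R_\theta(f_A)\le R(f_A)$, then $f_A$ is admissible in the definition of the gap. Otherwise the right side is nonpositive.

Lemma 12 applies because $V_0\le kV_i=\varepsilon^2$. It gives

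$$\mathbb E\Delta(\mathcal F,\tau)\ge\varepsilon\big(\tfrac1{512}-2\tau-13\sqrt\tau\big)-o(1).$$

Choosing first $\tau_0$ and then $\zeta$ small enough completes the proof. ■

**Proof** *(of Theorem 6)* Reversing the pairs is harmless, since we can replace every $f$ by $1-f$. By (2), we may also apply Lemma 14 with $k$ reduced by a constant factor.

(a) Take $i=0$ and $f_A:=f_0\mathbf 1_{\mathcal X\setminus A}$. On a crucial pair with $x\in A$, the margin is at most $0$. If $x\notin A$, the margin is at least $f_0(x)-f_0(x')>\theta$. There are at most $5^K$ such functions, and $K\le Ck$.

(b) Take $i=1$ and the same functions. We cover them by hashing, as in a Bloom filter (Bloom, 1970). There are $J\le16m^2K$ classes. Choose $T:=\lceil96K\ln(2J)\rceil$ independent random maps $\psi_1,\dots,\psi_T$ from the classes to $16K$ buckets. By Chernoff's bound, two given classes collide under more than $T/(8K)$ of the maps with probability at most $e^{-T/(48K)}\le(2J)^{-2}$. Fix maps for which this happens to no two classes.

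For $A\in\mathcal A$, let $A_t\supseteq A$ be the union of the classes that share a $\psi_t$-bucket with a class of $A$. Each $x\notin A$ lies in $A_t$ for at most $T/8$ values of $t$. So under any distribution, some $f_0\mathbf 1_{\mathcal X\setminus A_t}$ differs from $f_A$ with probability at most $1/8$. There are at most $T2^{16K}$ such functions, and $\ln(T2^{16K})\le C(k+\ln\ln m)$.

(c) Take $i=1$ and the maps from (b). We first construct a small set of binary vectors whose convex hull contains the cube $[\frac12-2\theta,\frac12+2\theta]^{K'}$, where $K':=16K+2$.

Let $s\ge2$ be the largest power of two not exceeding $1/(48\theta^2)$. Polynomials of degree at most three over $\mathbb F_s$ give a 4-wise independent uniform sign vector $\sigma\in\{-1,1\}^s$ with at most $s^4$ possible values. Comparing second and fourth moments,

$$\mathbb E|\langle u,\sigma\rangle|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3s}\ge4\theta\|u\|_1\qquad(u\in\mathbb R^s).$$

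Split the $K'$ coordinates into groups of size at most $s$. Take all vectors obtained by fixing one value of $\sigma$ and placing $\sigma$ or $-\sigma$, truncated if necessary, on each group. Every $u\in\mathbb R^{K'}$ has inner product at least $4\theta\|u\|_1$ with one of these vectors. Their convex hull therefore contains $[-4\theta,4\theta]^{K'}$. Mapping $\{-1,1\}$ to $\{0,1\}$ gives the required set, of size at most $s^42^{\lceil K'/s\rceil}$.

Now extend each $\psi_t$ to $\mathcal X$ using two extra buckets. An instance with $f_0=0$ goes to the first extra bucket. An instance with $f_0=1$ goes to the bucket of its class, or to the second extra bucket if it has no class. Let $\mathcal H$ consist of our binary vectors composed with these maps.

For each $A$ and $t$, the set $\operatorname{conv}\mathcal H$ contains the function equal to $\frac12$ on the first extra bucket, $\frac12-2\theta$ on the buckets of the classes of $A$, and $\frac12+2\theta$ elsewhere. Let $f_A$ be its average over $t$. A crucial pair $(x,x')$ has $f_0(x)=1$ and $f_0(x')=0$. Its margin under $f_A$ is $-2\theta$ if $x\in A$, and at least $2\theta-4\theta/8>\theta$ otherwise. So Lemma 14 applies.

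Finally, since $\ln K\le\theta^2K+2\ln(1/\theta)$,

$$\ln|\mathcal H|\le\ln T+4\ln s+\lceil K'/s\rceil\le C\big(\theta^2k+\ln(1/\theta)+\ln\ln m\big).$$

With $k=c\,\theta^{-2}\ln N$, the assumption on $N$ ensures that $k\ge1$ and $|\mathcal H|\le N$. ■

## 7. Conclusions

We have shown that margin-based generalization in ranking is governed by the quantiles of the leverage $v$. The resulting bound holds for every ranking problem and, up to constants, strengthens the main theorem of Rudin and Schapire (2009). It is tight in expectation for each nonatomic separable problem and at each level of training error. Passing from an $L_\infty$ cover to a cover of constant sloppiness has the effect of multiplying the leverage by an independent variable with an exponential tail.

## 8. Open Problems and Future Work

We have not optimized constants, so (1) may be numerically smaller at moderate sample sizes when $E$ is large. Our lower bounds concern the expected gap, and they assume that some function separates the crucial pairs. It would be interesting to obtain matching results for strongly nontransitive truth functions, and for the dependence on the confidence level. Another direction is to design a version of RankBoost that takes leverage into account when it weights the pairs.

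## Appendix A. Proof of Lemma 13

Write $\Sigma:=\sum_ip_ia_i^2$.

(i) Let $W_j$ be the product of $1-a_i/2$ over the items of color $j$. Select color $j$ with probability proportional to $W_j$.

Fix an item $i$. Let $W_j'$ be the weights computed without it, and put $\rho_j:=W_j'/\sum_lW_l'$. Distinct weights are nonpositively correlated, because $1-pa\le(1-pa/2)^2$. Also,

$$\frac{\mathbb E[W_j'^2]}{(\mathbb EW_j')^2}=\prod_{l\ne i}\Big(1+\frac{p_l(1-p_l)a_l^2/4}{(1-p_la_l/2)^2}\Big)\le e^{\Sigma/4}\le n^{1/32}\le1+\frac n{32}.$$

Split the colors into two equal halves. The total weight of each half has variance at most $1/16$ of its squared mean. By Chebyshev's inequality, with probability at least $1/2$ both totals lie between $1/2$ and $3/2$ times their common mean. In that case every $\rho_j\le3/4$. Hence $\mathbb E\sum_j\rho_j(1-\rho_j)\ge1/8$.

Given the colors of the other items, item $i$ has the selected color with probability

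$$p_i\sum_j\frac{\rho_j(1-a_i/2)}{1-\rho_ja_i/2}\le p_i\Big(1-\frac{a_i}2\sum_j\rho_j(1-\rho_j)\Big).$$

Taking expectations proves (i).

(ii) A given color is unused with probability $b:=\prod_i(1-p_i)\ge e^{-2\Sigma}\ge1/n$. Two given colors are both unused with probability $\prod_i(1-2p_i)\le b^2$. By the second moment method, some color is unused with probability at least $(nb)^2/(nb+(nb)^2)\ge1/2$. ■
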